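# Lower bounds beyond VC dimension for ReLU Fourier neural operators with unrestricted weights in controlled ordinary differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zenner, Rupp and Schuster proved that Fourier neural operators (FNOs) of algebraic size approximate the solution operator of a controlled ordinary differential equation (CODE) $\dot y=f(t,y,u)$, provided $f$ is small and smooth and the controls lie in a Sobolev ball. They do not restrict the weights, and for such networks lower bounds usually come from VC dimension. We show that shattering gives the wrong exponent for high-dimensional CODEs. We replace it by a volume inequality in the uniform norm, valid for ReLU networks with arbitrary real weights on an arbitrary input set.

This determines, up to logarithms, the worst-case size of ReLU FNOs in a Carathéodory setting: $f$ is measurable in $t$ and has $s\ge1$ bounded derivatives in the $n$ variables $(y,u)$, and the controls are bounded and Hölder continuous in $L^1$. For controls of bounded variation the size is $\varepsilon^{-\max\{1,\,1/2+(n+1)/(2s)\}}$. For $H^l$ controls with integers $s,l\ge2$ and $n+1/l\ge2s$, the optimal product of size and depth is $\varepsilon^{-(n+1/l)/s}$ up to logarithms. The upper bounds need no smallness condition and also hold for GELU. The lower bounds concern ReLU.

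**Keywords:** Fourier neural operators · ordinary differential equations · lower bounds · unrestricted weights

## 1 Introduction

A neural operator is a useful surrogate for a differential equation only if its size grows moderately with the accuracy $\varepsilon$. For CODEs with $n_y$ states and $n_u$ controls, Zenner, Rupp and Schuster [1] obtained such a guarantee by emulating the Picard iteration. Put $d=1+n_y+n_u$ and let $f$ be small in $W^{s,\infty}$. Their FNO has size $\varepsilon^{-1-d/(2(s-1))}$ if $f$ is emulated with GELU, and $\varepsilon^{-1-2d/(s-1)}$ if it is emulated with ReLU, up to logarithms. Their well-posedness theorem allows discontinuous controls and measurable time dependence, but their approximation theorem allows neither.

We ask how far the exponents and the hypotheses can be improved. The difficulty with lower bounds comes from the time integral in a CODE. One value of a solution is an average of $f$ along a trajectory. A fine oscillation of $f$ in time is invisible to most controls, and is detected only by a control adapted to it. Consequently, the solution operators contain more information than any shattered set of inputs reveals. Rounding the weights would let us count this information, but unrestricted weights cannot be rounded. We overcome this by comparing volumes.

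The article proceeds as follows.

- Section 2 fixes the classes of vector fields and controls.
- Section 3 recalls the $\Psi$-FNO and states our two tools, the volume inequality and a multilevel Picard iteration.
- Section 4 contains the main theorems.
- Section 5 draws a consequence for surrogates in parameter estimation.

### 1.1 Related works

The $\Psi$-FNO was introduced in [2]. Upper bounds through emulation of numerical schemes appear in [1–4].

Lower bounds for networks commonly follow one of three routes. The first combines shattering with the VC bounds of [5, 6]. It allows arbitrary weights, is used in [7], and underlies the curse of parametric complexity in [8]. Matching bounds for Hölder maps with finite-dimensional factors are given in [9]. The second route uses metric entropy and needs a bound on the magnitude or precision of the weights [10, 11]; see [12] for dynamical systems. The third assumes that the weights depend continuously on the target [13], and [14] applies it to classes of differential equations. Our inequality needs none of these three hypotheses. For volume bounds around semialgebraic sets in the Euclidean norm, see [15].

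Our proof combines Minkowski's first inequality with the layer-by-layer analysis of [5, 6] and a cutting lemma. Semialgebraic regularity lemmas [16] provide such cuttings with constants depending on the dimension, and [17] gives singly exponential bounds for half-spaces. We prove the version we need from Forster's theorem [18], which [19] uses for point location among hyperplanes.

Our upper bound uses bit extraction [5, 20], medians of shifted copies [21], multilevel methods for parametric ODEs [22], and random time sampling for Carathéodory equations [23].

### 1.2 Our results and contributions

Theorem 3.3 bounds the volume of the functions in a finite-dimensional space that a ReLU architecture approximates uniformly. The bound is of the kind that rounding would give, but the weights are arbitrary.

Theorem 4.1 uses it to find the optimal size exponent of ReLU $\Psi$-FNOs in the Carathéodory setting. Theorem 4.2 treats the setting of [1]. In high dimension it gives the optimal exponent for size times depth, and the size exponent to within $1/2$. Theorem 4.3 shows that shattering cannot prove these lower bounds in high dimension.

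### 1.3 Notation

- We put $n=n_y+n_u$ and $d=n+1$, where $n_y,n_u\ge1$.
- $|\cdot|$ is the maximum norm, $\|\cdot\|_2$ is the Euclidean norm, and $e_1$ is the first unit vector.
- $\sigma(v)=\max\{v,0\}$ is the ReLU.
- On $\mathbb T=\mathbb R/2\pi\mathbb Z$, $P_N$ is the Fourier projection of degree $N$. The operator $\mathcal I_N$ is trigonometric interpolation at $t_i=i\Delta$, $0\le i\le2N$, where $\Delta=2\pi/(2N+1)$.
- Constants $c,C>0$ may change from line to line. They depend only on the fixed data of the problem, never on $\varepsilon$ or the individual $f$.

The proofs are collected in the appendices.

## 2 Classes of controlled ordinary differential equations (CODE)

Fix $J=[\hat t_1,\hat t_2]\subset(0,2\pi)$, a bounded set $Y^0\subset\mathbb R^{n_y}$ with non-empty interior, an integer $s\ge1$, and arbitrary $A,E>0$. We consider
$$\dot y=f(t,y,u)\quad\text{on }J,\qquad y(\hat t_1)=y^0\in Y^0.$$

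**Definition 2.1 (Vector fields).** The class $\mathfrak F^s$ consists of the Borel maps $f:J\times\mathbb R^n\to\mathbb R^{n_y}$ such that, for every $t$, the map $f(t,\cdot)$ is continuous and $\|f(t,\cdot)\|_{W^{s,\infty}}\le E$. The subclass $\mathfrak F^s_{\rm sm}$ is defined by the additional condition $\|f\|_{W^{s,\infty}(J\times\mathbb R^n)}\le E$.

**Definition 2.2 (Controls).** For $0<l\le1$, let $\mathcal Eu$ be the extension of $u$ by zero to $\mathbb T$, and put
$$\mathcal U^l=\{u:\ |u|\le A,\ \ \|\mathcal Eu(\cdot+r)-\mathcal Eu\|_{L^1(\mathbb T)}\le A|r|^l\text{ for all }r\}.$$
For integers $l\ge2$, let $\mathcal U^l$ be the ball of radius $A$ in $H^l(J;\mathbb R^{n_u})$. In this case $\mathcal E$ is a bounded linear extension into $H^l(\mathbb T)$, as in [1].

The set $\mathcal U^1$ is a ball of functions of bounded variation, so switching controls are allowed. With $\bar l=\min\{l,1\}$, we have in all cases
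$$\|\mathcal Eu\|_\infty\le C,\qquad\|\mathcal Eu(\cdot+r)-\mathcal Eu\|_{L^1}\le C|r|^{\bar l}.\tag{2.1}$$
By Carathéodory's theorem and Gronwall's lemma, solutions exist and are unique. They are uniformly bounded and uniformly Lipschitz in $t$, and they depend Lipschitz continuously on $(u,y^0)$ in the uniform norm.

The setting of [1] corresponds to $\mathfrak F^s_{\rm sm}$ and $\mathcal U^l$ with $s,l\ge2$ and small $E$. There, smoothness is required only on a box around the trajectories. A cutoff gives global bounds without changing the solutions.

## 3 Fourier neural operator for CODE

### 3.1 Definition

**Definition 3.1 ($\Psi$-FNO, [1, 2]).** A $\Psi$-FNO with cutoff $N$, depth $L$ and lift $d_v$ first maps its $d_a$ input channels linearly to $d_v$ channels. It then applies $L$ layers of the form
$$v\mapsto\Big(\sigma_{\rm act}\big(\mathbf Av_i+\mathbf b_i+\mathcal F_N^{-1}(\mathbf P\,\mathcal F_Nv)_i\big)\Big)_{i=0}^{2N}.$$
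Finally it applies $\mathcal I_N$ and a linear map to $n_y$ channels. Here $\mathcal F_N$ is the discrete Fourier transform and $\mathbf P(-k)=\overline{\mathbf P(k)}$. The size is the number of real parameters,
$$\operatorname{size}=d_v(d_a+n_y)+L\big(d_v^2+(d_v+d_v^2)(2N+1)\big).$$

The input consists of $u_N=P_N\mathcal Eu$, the constant $y^0$, and a fixed number of auxiliary channels depending only on $N$. The construction in [1] uses two auxiliary channels, and ours needs none.

We call a $\Psi$-FNO *$\varepsilon$-accurate for $f$* if its output is within $\varepsilon$ of the solution in $C(J)$ for all $(u,y^0)\in\mathcal U^l\times Y^0$. A ReLU or GELU $\Psi$-FNO uses that activation in every layer. No bound on the weights is imposed.

### 3.2 A volume inequality for finite neural networks

**Definition 3.2 (ReLU family).** Let $X$ be any set. A ReLU family with $W$ parameters, depth $L\ge1$ and $U$ units consists of functions $G_\theta:X\to\mathbb R$, $\theta\in\mathbb R^W$, given by
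$$v^0=1,\qquad v^k=\sigma(\mathbf A_kv^{k-1}+\mathbf b_k)\quad(1\le k\le L),\qquad G_\theta(x)=\mathbf A_{L+1}v^L+\mathbf b_{L+1}.$$
The vectors $v^1,\dots,v^L$ have $U\ge L$ coordinates in total. The entries of $\mathbf A_k$ and $\mathbf b_k$ are polynomials of degree at most two in $\theta$, whose coefficients depend arbitrarily on $x$.

One output component of a ReLU $\Psi$-FNO at a fixed time is such a family, with $U\le W=\operatorname{size}$. Degree two is needed to absorb the lifting into the first layer.

**Theorem 3.3 (Volume inequality).** *Let $V$ be an $M$-dimensional space of bounded functions on $X$, and let $B$ be its unit ball in the uniform norm. For every ReLU family and every $0<\varepsilon<1$,*
$$\operatorname{vol}\Big\{g\in B:\ \inf_{\theta\in\mathbb R^W}\|g-G_\theta\|_\infty<\varepsilon\Big\}\le\Big(\frac{2WUM}{\varepsilon}\Big)^{CWL}\operatorname{vol}(\varepsilon B),$$
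*where $C$ is an absolute constant.*

In particular, approximating all of $B$ to any fixed accuracy below one requires $WL\log(2WUM)\ge cM$. Up to the factor $L\log(2WUM)$, this is the Bernstein width bound of [13] without its continuity assumption.

It is essential that $X$ does not enter the estimate. Counting activation patterns would put a factor $\log|X|$ in the exponent, and our application uses exponentially many controls.

### 3.3 Multilevel Picard iteration

Fix a small $\eta>0$. Put $\Lambda=\log(1/\eta)$ and $j_*=\lceil s^{-1}\log_2(1/\eta)\rceil$. Let $2N+1$ be the smallest power of three that is at least $\eta^{-1/\bar l}$. Extend $f$ by zero for $t\notin J$, so that the solutions are defined on $[0,2\pi]$.

Choose an integer $R$ that bounds all $|y|$ and $|\mathcal Eu|$, and let $\operatorname{clip}$ truncate each component to $[-R,R]$. The intervals $[t_i,t_i+\Delta]$ are called *cells*. Let $w$ be the step function whose value on a cell is the clipped mean of $u_N$ there.

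Take a real Schwartz kernel on $\mathbb R^n$ whose Fourier transform equals one near zero and is supported in $[-1,1]^n$. Let $\tilde f_j$ be the convolution of $f$, in $(y,u)$, with this kernel at scale $2^{-j}$. Put $f_0=\tilde f_0$ and $f_j=\tilde f_j-\tilde f_{j-1}$. Taylor's formula and Bernstein's inequality give
$$|f-\tilde f_j|\le C2^{-js},\qquad|\nabla_{y,u}\tilde f_j|\le C,\qquad|\partial_{y,u}^\alpha f_j|\le C2^{j(\alpha_1+\dots+\alpha_n-s)},\tag{3.1}$$
with $C$ independent of $\alpha$.

Fine levels have small amplitude, so they can use long time steps. For each $j\le j_*$, choose a power of three $m_j\le2N+1$. Partition $[0,2\pi]$ into *slabs* $I$ of length $\Delta_j=m_j\Delta$. Each slab receives a *window* $I'\subset I$. Either all windows are whole slabs, or all are single cells.

For a grid function $z$, define
$$\Phi_j(z)_i=\sum_{\substack{I\text{ slab of level }j\\ I\subset[0,t_i]}}\Delta_j\,f_{j,I'}(z_{I'},w_{I'}),\qquad\Phi(z)=\operatorname{clip}\Big(y^0+\sum_{j=0}^{j_*}\Phi_j(z)\Big).$$
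Here $f_{j,I'}$ and $w_{I'}$ are time averages over $I'$, while $z_{I'}$ is the value of $z$ at the left endpoint of $I'$. The *residual* of an input with solution $y$ is $\varrho=\max_i|\Phi(y)_i-y(t_i)|$.

**Lemma 3.4 (Consistency).** *Let $f\in\mathfrak F^s$, and let $m_j$ be the largest power of three not exceeding $\mu_j$. Then $\varrho\le C\eta\Lambda^2$ in each of the following cases.*

*(a) $\mu_j=2^{j(s-1)/\bar l}$, with whole-slab windows, for all inputs.*

*(b) $\mu_j=\max\{1,\,4^{-s}(2N+1)\eta^22^{2js}\}$, with suitable one-cell windows, on any prescribed set of at most $\eta^{-n-3}$ inputs.*

*(c) $l\ge2$ and $\mu_j=\max\{1,\,4^{-s}(2N+1)\eta^22^{j(2s-1/l)}\}$, with suitable one-cell windows, for all inputs.*

**Lemma 3.5 (Emulation).** *Assume that $s\ge2$ or that all $m_j=1$. Put $b=\max_j(1+2^{jn}/m_j)^{1/2}$. There is a ReLU $\Psi$-FNO with cutoff $N$, lift at most $\Lambda^C$ and depth at most $\Lambda^Cb$, whose error in $C(J)$ on each input is at most $C\Lambda(\varrho+\eta\Lambda)$.*

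The division by $m_j$ arises because the grid points of a slab store one table jointly and exchange its entries through the Fourier layers.

## 4 Quantitative approximation theorems

Throughout this section, $\varepsilon$ is sufficiently small and
$$p=\frac{n+1/l}{s}.$$
The vector fields in the lower bounds may depend on $\varepsilon$. The network, including its architecture, may depend on the vector field.

**Theorem 4.1 (Carathéodory setting).** *Let $s\ge1$ and $0<l\le1$, and put*
$$\beta=\max\Big\{\frac1l,\ \frac1{2l}+\frac p2\Big\}.$$

*(a) Every $f\in\mathfrak F^s$ has $\varepsilon$-accurate ReLU and GELU $\Psi$-FNOs of size at most $C\varepsilon^{-\beta}\log^C(1/\varepsilon)$.*

*(b) There is $f\in\mathfrak F^s$ for which every $\varepsilon$-accurate ReLU $\Psi$-FNO has size at least $c\,\varepsilon^{-\beta}\log^{-1/2}(1/\varepsilon)$. If $l=1$, one can take $f\in\mathfrak F^s_{\rm sm}$. If $p\le1/l$, the bound holds for all activation functions.*

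For controls of bounded variation,
$$\beta=1+\frac{\max\{d-s,0\}}{2s}.$$
This is smaller than both exponents of [1], although the hypotheses are weaker. Requiring $s$ derivatives in time as well does not lower it. We have $\beta<2$ exactly when $s>d/3$, whereas the GELU bound of [1] is sub-quadratic for $s>d/2+1$.

**Theorem 4.2 (Sobolev controls).** *Let $s,l\ge2$ be integers.*

*(a) Every $f\in\mathfrak F^s$ has $\varepsilon$-accurate ReLU and GELU $\Psi$-FNOs of size at most $C\varepsilon^{-\max\{1,\,1/2+d/(2s)\}}\log^C(1/\varepsilon)$. If $p\ge2$, it has such networks with*
$$\operatorname{size}\cdot\operatorname{depth}\le C\varepsilon^{-p}\log^C(1/\varepsilon),\qquad\operatorname{size}\le C\varepsilon^{-\frac p2-\frac12}\log^C(1/\varepsilon).$$

*(b) There is $f\in\mathfrak F^s_{\rm sm}$ for which every $\varepsilon$-accurate ReLU $\Psi$-FNO satisfies*
$$\operatorname{size}\cdot\operatorname{depth}\ge\frac{c\,\varepsilon^{-p}}{\log(1/\varepsilon)},\qquad\operatorname{size}\ge\frac{c\,\varepsilon^{-\frac p2-\frac1{2l+1}}}{\log^{1/2}(1/\varepsilon)}.$$

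Since $E$ is arbitrary, part (b) holds under the smallness condition of [1]. For example, let $d=100$ and $s=l=2$. The exponents in [1] are then $51$ and $201$. The optimal ReLU exponent lies between $25.075$ and $25.375$.

We now compare with shattering. A *query* $x$ consists of a control, an initial value, a time and a component. Let $S_f(x)$ be the corresponding value of the solution. Queries $x_1,\dots,x_m$ are *$\varepsilon$-shattered* if there are numbers $r_k$ with the following property: for every $\chi\in\{\pm1\}^m$, some $f\in\mathfrak F^s$ satisfies $\chi_k(S_f(x_k)-r_k)\ge\varepsilon$ for all $k$. The VC argument bounds size times depth from below by $m$, up to logarithms.

**Theorem 4.3 (Limit of shattering).** *For $s\ge2$ and every control class of Definition 2.2, an $\varepsilon$-shattered set has at most $C\varepsilon^{-\max\{2,\,n/s\}}\log^C(1/\varepsilon)$ elements.*

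Thus shattering falls short of $\varepsilon^{-p}$ by a power of $\varepsilon$ whenever $p>2$. The missing exponent is $1/(ls)$ or more when $n\ge2s$, which is unbounded as $l\to0$.

## 5 Application to inverse parameter estimation

In [1, Section 5], the vector field also depends on parameters $\xi$ in a non-degenerate box $\Xi\subset\mathbb R^{n_x}$, and only finitely many values of the solution are observed. One might hope that a surrogate for these values alone is much cheaper. However, the bound on size times depth already holds for a single measurement.

**Corollary 5.1.** *Let $s,l\ge1$ be integers, and define $\mathfrak F^s_{\rm sm}$ with the variables $(t,y,u,\xi)$. Suppose that a ReLU family on $\mathcal U^l\times Y^0\times\Xi$ contains, for every $f\in\mathfrak F^s_{\rm sm}$, a uniform $\varepsilon$-approximation of $y_1(\hat t_2)$. Then, for small $\varepsilon$,*
$$WL\log(2WU/\varepsilon)\ge c\,\varepsilon^{-(n+n_x+1/l)/s}.$$

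This covers feed-forward, convolutional and recurrent ReLU networks after any preprocessing that does not depend on $f$. It also covers ReLU FNOs with truncated modes, where the grid size enters only through $\log U$. The corollary concerns accuracy for all controls, as needed when a surrogate is reused for new experiments.

## 6 Summary and future work

A volume comparison gives lower bounds for ReLU networks with arbitrary real weights in cases where shattering does not suffice. For CODEs, it yields the optimal size exponent in the Carathéodory setting. In the setting of [1] with $p\ge2$, it yields the optimal exponent of size times depth.

Two questions are not settled here. For GELU layers with unrestricted weights, which both constructions in [1] use, we prove only the lower bound on $N$ in Proposition C.1. For Sobolev controls with $p\ge2$, our two size exponents differ by $\frac12-\frac1{2l+1}$, and for $p<2$ we do not claim sharpness. Our upper bounds use high-precision weights and make no statement about training.

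## A Proof of the volume inequality

Constants in this appendix are absolute. We use three published results.

- **Forster [18].** Given at least $Q$ vectors in $\mathbb R^Q$, any $Q$ of which are independent, there is an invertible linear map such that their normalized images $\hat v$ satisfy $\operatorname{mean}(\hat v\hat v^{\mathsf T})=\mathrm{Id}/Q$.
- **Warren [24, Theorem 2].** The complement of the zero sets of $m\ge1$ polynomials of degree at most $k\ge1$ in $\mathbb R^W$ has at most $(12km)^W$ connected components.
- **Minkowski [25, Theorem 7.2.1].** For convex bodies $B,K\subset\mathbb R^M$, the mixed volume satisfies $\mathsf V(B,\dots,B,K)^M\ge\operatorname{vol}(B)^{M-1}\operatorname{vol}(K)$.

The first lemma provides one distribution of inputs that detects every set of large volume.

**Lemma A.1.** *Let $X$ be finite, and let $V$ and $B$ be as in Theorem 3.3. There is a probability measure $\nu$ on $X$ such that every non-empty compact $K\subset V$ satisfies*
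$$\operatorname{vol}(K)\le\Big(\frac12\int\operatorname{osc}_K\,d\nu\Big)^M\operatorname{vol}(B),\qquad\operatorname{osc}_K(x):=\max_{g\in K}g(x)-\min_{g\in K}g(x).$$

*Proof.* Passing to the convex hull does not change $\operatorname{osc}_K$, so assume that $K$ is convex. The ball $B$ is a symmetric polytope. For each pair of opposite facets, choose $x$ such that they lie in the hyperplanes $\{g(x)=\pm1\}$. Let $\nu(x)$ be the fraction of $\operatorname{vol}(B)$ occupied by the two cones over these facets with apex zero.

Write $h_K,h_B$ for the support functions and $n_F$ for the outer normal of a facet $F$. The cone over $F$ has volume $h_B(n_F)\operatorname{vol}_{M-1}(F)/M$. The ratio $h_K(n_F)/h_B(n_F)$ equals $\max_{g\in K}(\pm g(x))$, with the sign belonging to $F$. Hence
$$\mathsf V(B,\dots,B,K)=\frac1M\sum_Fh_K(n_F)\operatorname{vol}_{M-1}(F)=\frac{\operatorname{vol}(B)}2\int\operatorname{osc}_K\,d\nu.$$
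Minkowski's inequality finishes the proof. ∎

Call a finite set $S\subset\mathbb R^W$ *generic* if all coordinates of its points, taken together, are algebraically independent over $\mathbb Q$.

**Lemma A.2 (Cutting lemma).** *Let $S$ be generic and non-empty, and let $0<\delta<1/2$. Let $q$ be a random polynomial of degree at most $D\ge1$, taking finitely many values. There is $S'\subset S$ with $|S'|\ge(WD/\delta)^{-CW}|S|$ such that, with probability at least $1-\delta$, the sign of $q$ is constant on $S'$.*

*Proof.* We may replace the zero polynomial by $1$. Put $k=\lceil4WD/\delta\rceil$ and $Q=\binom{k+W}{W}\le(k+1)^W$. If $|S|\le Q$, a single point suffices.

Otherwise, let $v(\theta)\in\mathbb R^Q$ list a basis of the polynomials of degree at most $k$. This vector never vanishes. By genericity, any $Q$ of the vectors $v(\theta)$, $\theta\in S$, are independent. By Forster's theorem we can choose the basis so that $\hat v=v/\|v\|_2$ satisfies $\operatorname{mean}_S(\hat v\hat v^{\mathsf T})=\mathrm{Id}/Q$.

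*Step 1: most points are far from most zero sets.* Let $\Pi_q$ be the orthogonal projection onto $\operatorname{span}\{v(\theta):q(\theta)=0\}$. The coefficient vectors of all multiples of $q$ of degree at most $k$ are orthogonal to this span. Therefore
$$\operatorname{mean}_S\|\Pi_q\hat v\|_2^2=\frac{\operatorname{rank}\Pi_q}{Q}\le1-\prod_{i=1}^W\frac{k-D+i}{k+i}\le\frac{WD}k\le\frac\delta4.$$
Call $\theta\in S$ *good* if $\mathbb P_q(\|\Pi_q\hat v(\theta)\|_2^2>1/2)\le\delta$. Two applications of Markov's inequality show that at least half of $S$ is good. Define
$$O(\theta)=\{\theta'\in\mathbb R^W:\ 2\langle v(\theta'),\hat v(\theta)\rangle^2>\|v(\theta')\|_2^2\}.$$
If $q$ has a zero in $O(\theta)$, then $\|\Pi_q\hat v(\theta)\|_2^2>1/2$. For good $\theta$, this has probability at most $\delta$.

*Step 2: one of these sets contains many points.* Let $\theta,\theta'$ be independent uniform good points. Let $\gamma_1,\dots,\gamma_m$ be independent standard Gaussian vectors in $\mathbb R^Q$, where $m=20Wk$. Almost surely, no polynomial $\langle\gamma_i,v(\cdot)\rangle$ vanishes at a point of $S$. By Warren's theorem and the Cauchy–Schwarz inequality, these polynomials have the same signs at $\theta$ and $\theta'$ with probability at least $(12km)^{-W}$.

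If $\theta'\notin O(\theta)$, the angle between $v(\theta)$ and $v(\theta')$ is at least $\pi/4$. All signs then agree with probability at most
$$(3/4)^m\le\tfrac12(12km)^{-W},$$
where we used $W\le k/8$. It follows that $\mathbb P(\theta'\in O(\theta))\ge\frac12(12km)^{-W}$. Hence some good $\theta$ satisfies $|O(\theta)\cap S|\ge\frac14(12km)^{-W}|S|$.

*Step 3: pass to a component.* By Warren's theorem, $O(\theta)$ has at most $(24k)^W$ components. Choose the one containing the most points of $S$, and let $S'$ be the set of these points. It has the required cardinality. A polynomial without zeros in $O(\theta)$ has constant sign on $S'$. ∎

*Proof of Theorem 3.3.* By compactness of the unit sphere of $V$, there is a finite subset of $X$ on which the uniform norm has a unit ball contained in $(1+1/M)B$. Restricting to this subset enlarges the set to be estimated and multiplies $\operatorname{vol}(B)$ by at most $e$. So we assume that $X$ is finite, and take $\nu$ from Lemma A.1.

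Let $\Omega$ be the set to be estimated, intersected with the interior of $B$. We may assume it is non-empty. It is covered by the open sets $\{g:\|g-G_\theta\|_\infty<\varepsilon\}$. Hence there are finitely many non-overlapping closed cubes in $\Omega$, of equal size and of total volume at least $\operatorname{vol}(\Omega)/2$, each contained in one of these sets. Attach the corresponding $\theta$ to each cube. Since $G_\theta(x)$ is continuous in $\theta$, we can perturb these parameters so that they are distinct and form a generic set $S_0$.

Put $\tau=\varepsilon/(M(L+2))$. We construct sets $S_0\supset\dots\supset S_L$ and $X=X_0\supset\dots\supset X_L$ with two properties:

- $\nu(X_k)\ge1-k\tau$.
- For each $x\in X_k$, all preactivations in layers $1,\dots,k$ have constant sign on $S_k$.

Suppose that $S_{k-1}$ and $X_{k-1}$ are given. For $x\in X_{k-1}$, the preactivations in layer $k$ agree on $S_{k-1}$ with polynomials in $\theta$ of degree at most $2k$. For the other $x$, use the polynomial $1$. Draw $x$ from $\nu$ and a unit of layer $k$ uniformly, and apply Lemma A.2 with $\delta=\tau/U$ to obtain $S_k$. By a union bound over the units, only a set of inputs of measure at most $\tau$ has to be removed.

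For $x\in X_L$, the output $G_\theta(x)$ agrees on $S_L$ with a polynomial of degree at most $2L+2$, and it lies in $(-2,2)$. Apply the same step to the polynomials $G_\theta(x)-i\tau$ with integers $|i|\le\lceil2/\tau\rceil$, taking $\delta$ to be $\tau$ divided by their number. We obtain $S_{L+1}$ and $X_{L+1}$ with $\nu(X_{L+1})\ge1-(L+1)\tau$. For each $x\in X_{L+1}$, the value $G_\theta(x)$ varies by at most $\tau$ over $S_{L+1}$. Altogether,
$$|S_{L+1}|\ge(2WUM/\varepsilon)^{-CWL}|S_0|.$$

Let $K$ be the union of the cubes attached to $S_{L+1}$. Then $\operatorname{osc}_K\le2\varepsilon+\tau$ on $X_{L+1}$, and $\operatorname{osc}_K\le2$ everywhere. Thus
$$\frac12\int\operatorname{osc}_K\,d\nu\le\varepsilon+(L+2)\tau=\varepsilon(1+1/M).$$
Lemma A.1 gives $\operatorname{vol}(K)\le e\operatorname{vol}(\varepsilon B)$. Since $\operatorname{vol}(\Omega)\le2\operatorname{vol}(K)|S_0|/|S_{L+1}|$, the theorem follows. ∎

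## B Analysis and emulation of the multilevel iteration

*Proof of Lemma 3.4.* In all three cases, $1\le\mu_j\le2N+1$ for small $\eta$. By (3.1), it suffices to show for all $i$ and $j$ that
$$\Big|\Phi_j(y)_i-\int_0^{t_i}f_j(t,y,\mathcal Eu)\,dt\Big|\le C\eta\Lambda.\tag{B.1}$$

By (2.1), averaging $\mathcal Eu$ over the intervals of a uniform partition with mesh $r$ changes it by at most $Cr^{\bar l}$ in $L^1$. Jackson's theorem and the bound $\|P_N\|_{L^1\to L^1}\le C\log N$ give $\|u_N-\mathcal Eu\|_{L^1}\le C\eta\Lambda$. Clipping does not increase the distance to $\mathcal Eu$. Hence $\|w-\mathcal Eu\|_{L^1}\le C\eta\Lambda$.

(a) The incomplete slab contributes at most $C2^{-js}\Delta_j$. On the complete slabs we use the Lipschitz bounds for $f_j$ and $y$. The left side of (B.1) is therefore at most
$$C2^{-j(s-1)}\big(\Delta_j^{\bar l}+\eta\Lambda\big).\tag{B.2}$$
This proves (B.1), because $\Delta_j^{\bar l}\le C\eta2^{j(s-1)}$.

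For (b) and (c), choose each window uniformly among the cells of its slab, independently of the others. Put $\gamma=0$ in (b) and $\gamma=1/l$ in (c). Levels with $m_j=1$ are covered by (B.2). On the other levels, $\Delta_j\le C\eta^22^{j(2s-\gamma)}$, and thus $2^{-js}\Delta_j\le C\eta$.

The mean of $\Phi_j(y)_i$ is the sum belonging to $m_j=1$, with the incomplete slab omitted. By (B.2), the mean satisfies (B.1). Let $Z_{j,i}(x)$ be the deviation from the mean for the input $x$. It is a sum of at most $2\pi/\Delta_j$ independent centered terms, each bounded by $C\Delta_j2^{-js}$. By Hoeffding's inequality, each component is subgaussian with parameter
$$C\Delta_j^{1/2}2^{-js}\le C\eta2^{-j\gamma/2}.\tag{B.3}$$

(b) A union bound over $j$, $i$ and the prescribed inputs gives $\max|Z_{j,i}(x)|\le C\eta\sqrt\Lambda$ with positive probability.

(c) For two inputs, put $\operatorname{dist}(x,x')=\|y-y'\|_\infty+\|u_N-u_N'\|_\infty$. By (3.1), the increment $Z_{j,i}(x)-Z_{j,i}(x')$ is subgaussian with parameter (B.3) multiplied by $\min\{1,2^j\operatorname{dist}(x,x')\}$.

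For $r\le1$, a bounded subset of $H^l$ is covered by $\exp(Cr^{-1/l})$ uniform balls of radius $r$ [26]. Both $u$ and $u_N$ range over such sets, and $y$ is Lipschitz in $(u,y^0)$. So the same covering bound holds for $\operatorname{dist}$.

We apply Dudley's inequality in its tail form [27, Theorem 8.1.6], together with (B.3) at one input. With probability at least $1-Ce^{-v^2}$,
$$\sup_x|Z_{j,i}(x)|\le C\eta2^{-j/(2l)}\Big(\int_0^1(2^j/r)^{1/(2l)}\,dr+v\Big)\le C\eta(1+v).$$
Take $v=C\sqrt\Lambda$ and a union bound over $j$ and $i$. ∎

The next lemma removes the need for a smallness condition.

**Lemma B.1 (Stability).** *Assume that $s\ge2$ or that all $m_j=1$. Let $z^{(0)}=0$ and $\max_i|z^{(k+1)}_i-\Phi(z^{(k)})_i|\le\varrho'$ for all $k$. Then, for $k=\lceil\Lambda\rceil$,*
$$\max_i|z_i^{(k)}-y(t_i)|\le C(\varrho+\varrho'+\eta).$$

*Proof.* Grouping the slabs by their right endpoints $t_r$ gives
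$$|\Phi(z)_i-\Phi(z')_i|\le\sum_{r=1}^i\lambda_r\max_{r'<r}|z_{r'}-z'_{r'}|,\qquad\sum_r\lambda_r\le C.$$
For $s\ge2$, the last bound follows from $\sum_j2^{-j(s-1)}\le2$. If all $m_j=1$, the levels telescope to $\tilde f_{j_*}$, and we can take $\lambda_r=C\Delta$.

Put $\Gamma_i=\sum_{r\le i}\lambda_r$. Comparison with an integral gives $\sum_{r\le i}\lambda_r\Gamma_{r-1}^q\le\Gamma_i^{q+1}/(q+1)$. Induction on $k$ then yields
$$|z_i^{(k)}-y(t_i)|\le(\varrho+\varrho')\sum_{q<k}\frac{\Gamma_i^q}{q!}+R\,\frac{\Gamma_i^k}{k!}.$$
The claim follows because $\Gamma_i\le C$ and $\Gamma_i^k/k!\le Ce^{-k}$. ∎

*Proof of Lemma 3.5.* We assign each grid point to the slab containing the cell to its right.

*Step 1: exact operations.* A ReLU $\Psi$-FNO can apply cyclic convolutions, and pointwise ReLU layers whose biases depend on the grid point. It carries channels forward through $v=\sigma(v)-\sigma(-v)$. It can also *mask* a channel: if $\chi\in\{0,1\}$ and $|v|\le K$, then
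$$\chi v=\sigma(v-K+K\chi)-\sigma(-v-K+K\chi).$$
A suitable $K$ always exists, since the inputs form a bounded subset of a finite-dimensional space. The following linear maps therefore need only bounded depth.

- *Slab sums.* Sum over $m_j$ consecutive points, mask to the first point of each slab, and spread the result over the slab by a second convolution. A preliminary mask lets us distribute a single value or a window average instead.
- *Partial sums.* Subtract the total sum at index zero. Apply the multiplier $(1-e^{-\mathrm ik\Delta})^{-1}$ for $k\ne0$. Then subtract the resulting value at index zero from all entries. This produces $\sum_{r=1}^iv_r$.

The cell means of $u_N$ are given by a multiplier, so $w$ is computed exactly. Given a clipped iterate $z$, every point of a slab can thus obtain $\zeta=(z_{I'},w_{I'})\in[-R,R]^n$. We next approximate $f_{j,I'}(\zeta)$.

*Step 2: tables.* For $\alpha\in\{0,\dots,2^{j+1}R\}^n$, consider the function
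$$\xi\mapsto f_{j,I'}\big(2^{-j}(\alpha+\xi)-R\mathbf 1\big),\qquad\xi\in[-1,1]^n.$$
By (3.1), all its derivatives are bounded by one constant. Its Taylor polynomial of degree $D=\lceil\Lambda\rceil$ has error at most $Cn^{D+1}/(D+1)!\le C\eta$. Round the coefficients to binary precision $\eta^2$. The error remains at most $C\eta$, and the result is a *record* with a fixed length of at most $\Lambda^C$ bits.

Number the $K_j=(2^{j+1}R+1)^n$ records of a slab by an integer address $a\in[0,K_j)$ that is linear in $\alpha$. Put $b_j=\lceil\sqrt{K_j/m_j}\rceil\le Cb$. Concatenate each block of $b_j$ consecutive records into a binary fraction in $[0,1)$, called a *word*. Padding with zeros gives $m_jb_j$ words. The point with index $i\in\{0,\dots,m_j-1\}$ within the slab stores the words numbered $ib_j+r$, $0\le r<b_j$, as biases in successive layers.

*Step 3: finding the address.* The ramp $H_\delta(v)=\sigma(v/\delta+1)-\sigma(v/\delta)$ equals one for $v\ge0$ and zero for $v\le-\delta$. Take $\delta=1/(2n+1)$ and subtract binary digits successively. This computes $\lfloor v\rfloor$ on $[0,2^{j+1}R+1)$ in depth $C\Lambda$, provided the fractional part of $v$ is at most $1-\delta$.

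We run $2n+1$ copies of the computation. Copy $\kappa\in\{0,\dots,2n\}$ attempts to compute
$$\alpha=\lfloor2^j(\zeta+R\mathbf 1)+\kappa\delta\mathbf 1\rfloor,\qquad\xi=2^j(\zeta+R\mathbf 1)-\alpha\in[-1,1]^n.$$
Each coordinate violates the condition on its fractional part in at most one copy. So in each slab at least $n+1$ copies are correct, and they are correct at all points of that slab.

*Step 4: reading the record.* Consider a correct copy. In round $r=0,\dots,b_j-1$, point $i$ computes the integer $o=a-(ib_j+r)b_j$. It also computes $H_1(o)-H_1(o-b_j)$, which is the indicator of $0\le o<b_j$. It masks $o$ and its current word by this indicator and adds them to two accumulators. Exactly one pair $(i,r)$ contributes. A slab sum therefore delivers the correct word $\omega$ and offset $o$ to all points of the slab.

Let $\delta'$ be the value of the last binary place of a word. The recursion
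$$\chi=H_{\delta'}(\omega-\tfrac12),\qquad\omega\leftarrow2\omega-\chi$$
produces its bits exactly. While the bits of record $r$ pass, add $\sigma(\chi-|o-r|)$ to the channel reserved for the current bit position. After depth $\Lambda^Cb_j$, these channels hold the required record.

The Taylor coefficients are affine functions of these bits. Products of bounded numbers can be computed to accuracy $\eta^2$ by ReLU networks of size $C\Lambda$ [7, Proposition 3]. Hence the polynomial can be evaluated at $\xi$, with error at most $C\eta$, by a network of size $\Lambda^C$.

Now take the componentwise median of the copies. A majority are correct, so the result is within $C\eta$ of $f_{j,I'}(\zeta)$. Incorrect copies do not affect other slabs, because slab sums are exact.

*Step 5: iteration and output.* Place each slab's contribution at its right endpoint, form partial sums, add the levels and $y^0$, and clip. This realizes $\Phi$ with error $\varrho'\le C\eta\Lambda$. We repeat it $\lceil\Lambda\rceil$ times and apply Lemma B.1. The total depth is at most $\Lambda^Cb$, and the lift is at most $\Lambda^C$.

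Finally, fix a Lipschitz function $0\le R(t)\le R$ that equals $R$ on $J$ and vanishes near $0$ and $2\pi$. Clip the value at $t_i$ to $[-R(t_i),R(t_i)]$. The same clipping turns $y$ into a periodic Lipschitz function that agrees with $y$ on $J$. The Lebesgue constant of $\mathcal I_N$ is at most $C\log N$. By Jackson's theorem, the output error on $J$ is at most $C\Lambda(\varrho+\eta\Lambda+1/N)$. Since $1/N\le C\eta$, this is the claim. ∎

## C Proofs of the main theorems

*Proof of Theorems 4.1(a) and 4.2(a).* Put $\eta=\varepsilon/\log^4(1/\varepsilon)$. In Lemma 3.4(a), all $m_j$ equal one if $s=1$, so Lemma 3.5 applies. We obtain a ReLU network with error at most $C\eta\Lambda^3\le\varepsilon/2$ and
$$\operatorname{size}\le\Lambda^CNb,\qquad\operatorname{size}\cdot\operatorname{depth}\le\Lambda^CNb^2.$$

With the choice in Lemma 3.4(a),
$$N\le C\eta^{-1/\bar l},\qquad b^2\le C\eta^{-\max\{0,\ n-(s-1)/\bar l\}/s}.$$
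This gives Theorem 4.1(a) and the first assertion of Theorem 4.2(a).

With the choice in Lemma 3.4(c), we have $N\le C/\eta$ and $m_j\ge c\eta2^{j(2s-1/l)}$. If $p\ge2$, then
$$b^2\le C\eta^{-1}2^{j_*(n+1/l-2s)}\le C\eta^{1-p}.$$
This gives the second assertion of Theorem 4.2(a).

For GELU, note that $\operatorname{GELU}(\lambda v)/\lambda\to\sigma(v)$ uniformly as $\lambda\to\infty$. The factors $\lambda^{\pm1}$ can be absorbed into the weights. So the same architecture achieves error $\varepsilon$ with GELU. ∎

Both lower bounds follow from the next statement.

**Proposition C.1.** *Let $s\ge1$. Put $r=l$ if $l\le1$, and $r=l+\frac12$ if $l\ge2$. For small $\varepsilon$ there is $f\in\mathfrak F^s$, belonging to $\mathfrak F^s_{\rm sm}$ if $l\ge1$, with the following properties.*

*(i) Every $\varepsilon$-accurate $\Psi$-FNO, with any activation functions, has $N\ge c\varepsilon^{-1/r}$.*

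*(ii) Every $\varepsilon$-accurate ReLU $\Psi$-FNO has $\operatorname{size}\cdot\operatorname{depth}\ge c\varepsilon^{-p}/\log(1/\varepsilon)$.*

*Proof.* Fix a small $a>0$, and then a small $\kappa>0$. Let $\chi$ be a smooth function supported in $[-2a,2a]$ with $\chi(v)=v$ on $[-a,a]$. We take
$$f=f^\circ+f^T,\qquad f^\circ=\kappa\,\vartheta(t)\chi(u_1)e_1,\qquad|\vartheta|\le1.$$
The term $f^\circ$ will force (i). The term $f^T$ will force (ii), and it will vanish for $u_1\le2a$. Fix also a smooth $0\le\psi\le1$, supported in $(0,1)$, with $\psi=1$ on $[\frac14,\frac34]$.

*Step 1: the cutoff for $l\ge1$.* Take $\vartheta=1$, and let $t^*$ be the midpoint of $J$. Consider the control $u=\lambda\psi'((t-t^*)/\delta)e_1$, where $\lambda=c$ if $l=1$ and $\lambda=c\delta^{l-1/2}$ if $l\ge2$. For small $c$ and $\delta$, we have $u\in\mathcal U^l$ and $|u|\le a$. Its solution satisfies
$$y_1-y_1^0=\kappa\lambda\delta\,\psi((t-t^*)/\delta).$$
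Choose $\delta\asymp\varepsilon^{1/r}$ such that $\kappa\lambda\delta=4\varepsilon$.

Let $q$ be the first output component minus $y^0_1$. It is a trigonometric polynomial of degree at most $N$, with $|q|\le5\varepsilon$ on $J$ and $q(t^*+\delta/2)-q(t^*)\ge2\varepsilon$. Videnskii's inequality [28, Section 5.1] gives $|q'|\le CN\|q\|_{C(J)}$ on the middle half of $J$. Hence $N\ge c/\delta$, which is (i).

*Step 2: the cutoff for $l<1$.* Let $N_0=\lfloor c_1\varepsilon^{-1/l}\rfloor$ and $m=2(2N_0+1)$. Consider scalar step functions $v$ on $m$ equal subintervals of $J$, with values in $[-\lambda,\lambda]$, where $\lambda=cm^{-l}$. A shift by $t$ changes their extensions by at most $C\lambda\min\{1,m|t|\}$ in $L^1$. So $ve_1\in\mathcal U^l$ and $|v|\le a$ if $c$ is small.

The condition $P_{N_0}\mathcal Ev=0$ consists of $m/2$ homogeneous linear equations. A vertex $v_*$ of the resulting polytope has at least $m/2$ values equal to $\pm\lambda$. Put $\vartheta=\operatorname{sign}v_*$.

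The solutions for the controls $0$ and $v_*e_1$ differ at $\hat t_2$ by at least $\kappa\lambda|J|/2$. This exceeds $2\varepsilon$ if $c_1$ is small. For $N\le N_0$, however, these controls give the same network input. This proves (i).

*Step 3: a linear space of solution maps.* Define $h$ by $\kappa|J|h^s=8e\varepsilon$. Put $\omega=\lceil c_2h^{-1/l}\rceil$, with $c_2$ small. Choose $\asymp h^{-n}$ nodes $z_\alpha=(y_\alpha,u_\alpha)$ in $Y^0\times[3a,4a]^{n_u}$, at mutual distance at least $4h$.

Let $\varphi$ be smooth, equal to one on $[-\frac14,\frac14]^n$ and supported in $[-\frac12,\frac12]^n$. Let $\phi\ge0$ be smooth, supported in $[\frac14,\frac34]$, with integral one. Split $J$ into $\omega$ equal intervals. Let $\phi_i$ and $\psi_i$ be the compositions of $\phi$ and $\psi$ with the increasing affine map from the $i$-th interval onto $[0,1]$.

There are $M\asymp h^{-n-1/l}\asymp\varepsilon^{-p}$ pairs $(\alpha,i)$. For $T\in[-1,1]^M$ and $z=(y,u)$, define
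$$f^T(t,z)=\kappa h^s\sum_{\alpha,i}T_{\alpha,i}\,\phi_i(t)\,\varphi\Big(\frac{z-z_\alpha}h\Big)e_1.$$
The summands have disjoint supports, so $f\in\mathfrak F^s$ for small $\kappa$. If $l\ge1$, then $\omega\le C/h$ and $\vartheta=1$, so $f\in\mathfrak F^s_{\rm sm}$.

Let $X$ be the set of pairs $(\alpha,Z)$ with $Z\subset\{1,\dots,\omega\}$. To such a pair we assign the input
$$y^0=y_\alpha,\qquad u=u_\alpha+h\sum_{i\notin Z}\psi_i\,e_1.$$
For $l\ge2$, we have $\|u\|_{H^l}\le C(a+h\omega^l)$. For $l\le1$, a shift by $t$ changes $\mathcal Eu$ by at most $C(a+h\omega^l)|t|^l$ in $L^1$. In both cases $u\in\mathcal U^l$, if $a$ and $c_2$ are small.

Along this control $f^\circ$ vanishes, so $|y-y_\alpha|\le C\kappa h^s\le h/4$. On the support of $\phi_i$, the trajectory therefore lies in the plateau of the bump at $z_\alpha$ if $i\in Z$. It lies outside all bumps if $i\notin Z$. Hence we have exactly
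$$y_1(\hat t_2)-y_1^0=\frac{8e\varepsilon}\omega\sum_{i\in Z}T_{\alpha,i}=:g_T(\alpha,Z).$$

*Step 4: comparing volumes.* Let $V=\{g_T:T\in\mathbb R^M\}$, with Lebesgue measure in $T$. Its unit ball $B$ contains $[-1,1]^M$. Let $Z$ select the positive entries, or the negative entries, of one row of $T$. This shows
$$\|g_T\|_\infty\ge\frac{4e\varepsilon}\omega\max_\alpha\sum_i|T_{\alpha,i}|\ge\frac{4e\varepsilon}M\sum_{\alpha,i}|T_{\alpha,i}|.$$
So $\dim V=M$, and $\varepsilon B$ lies in the $\ell^1$ ball of radius $M/(4e)$. Consequently,
$$\operatorname{vol}(2\varepsilon B)\le\frac{(M/e)^M}{M!}\le1.$$
Apply Theorem 3.3 with $2\varepsilon$. For any ReLU family, the set of $T\in[-1,1]^M$ whose $g_T$ is approximated within $\varepsilon$ has outer measure at most
$$(WUM/\varepsilon)^{CWL}.\tag{C.1}$$

Now consider all ReLU $\Psi$-FNO architectures with $WL\le c_3M/\log(1/\varepsilon)$, where $W$ is the size. There are at most $M^3$ of them, since each is determined by $(N,L,d_v)$. For each one, the first output component at $\hat t_2$, minus $y^0_1$, is a ReLU family on $X$ with $U\le W\le M$. If $c_3$ is small, (C.1) is at most $e^{M/2}$.

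For small $\varepsilon$ we have $M^3e^{M/2}<2^M$. So some $T\in[-1,1]^M$ is approximated by none of these architectures. For this $T$, the field $f$ satisfies (ii). Steps 1 and 2 hold for every $T$. ∎

*Proof of Theorems 4.1(b) and 4.2(b).* By Definition 3.1, $\operatorname{size}\ge N\cdot\operatorname{depth}$. Hence
$$\operatorname{size}\ge\max\Big\{N,\ \sqrt{N\cdot\operatorname{size}\cdot\operatorname{depth}}\Big\}.$$
Insert the bounds of Proposition C.1. If $l\le1$ and $p\le1/l$, then $\beta=1/l$, and part (i) alone suffices. ∎

*Proof of Theorem 4.3.* Let $m$ queries be $\varepsilon$-shattered. Subsets of shattered sets are shattered, and the claimed bound is $o(\varepsilon^{-n-3})$. So it suffices to treat $m\le\varepsilon^{-n-3}$. Put $\eta=\varepsilon/\log^4(1/\varepsilon)$.

For each $f\in\mathfrak F^s$, choose windows for these inputs by Lemma 3.4(b). Encode the windows together with all records from Step 2 of the proof of Lemma 3.5. Since $\Delta_j\ge c\eta^22^{2js}$, the code has a fixed length of at most
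$$\Lambda^C\sum_{j\le j_*}\frac{2^{jn}}{\Delta_j}\le\Lambda^C\eta^{-2}\sum_{j\le j_*}2^{j(n-2s)}\le\Lambda^C\eta^{-\max\{2,\,n/s\}}$$
bits.

From the code and a query, one can run the iteration with the recorded polynomials in place of $f_{j,I'}$. By Lemma B.1 and the Lipschitz continuity of $y$, this recovers each $S_f(x_k)$ with error at most $C\eta\Lambda^2<\varepsilon$. Fields realizing different sign vectors therefore have different codes. Hence $m$ is at most the code length. ∎

*Proof of Corollary 5.1.* Repeat Steps 3 and 4 of Proposition C.1 with $f^\circ=0$ and with nodes in $Y^0\times[3a,4a]^{n_u}\times\Xi$. The parameter $\xi$ of a test input is the last block of its node. Now $M\asymp\varepsilon^{-(n+n_x+1/l)/s}$.

By assumption, every $T\in[-1,1]^M$ is approximated by the given family after subtracting $y_1^0$. So (C.1) gives $2^M\le(WUM/\varepsilon)^{CWL}$. Taking logarithms and using $\log M\le C\log(1/\varepsilon)$ proves the claim. ∎
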